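# The Price of Choosing Synthetic Control Weights Before Treatment: Exact Minimax Exponents in a Gaussian Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic Control estimators choose donor weights from pre-treatment data alone. We determine what this costs when there are many treated units. Our model has a bounded number of interactive fixed effects, selection on the loadings, and iid Gaussian errors of known variance. Each factor's pre-treatment strength is at least a fraction $\rho<1$ of the spectral detection threshold. In the leading case there are $n_0$ donors and $n_1\le n_0$ treated units, the number of pre-treatment periods is a fixed fraction of $n_0$, and both selection and the post-treatment factors are bounded by one. The minimax error for the average effect on the treated is then of order $n_1^{-1/2}$. Over all rules that choose weights of any sign from pre-treatment data, it is
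$$n_1^{-1/2}\,\min(n_1,\sqrt{n_0})^{\frac12-\frac2\pi\arctan\sqrt\rho+o(1)}.$$
If the weights must also be convex and $n_1\log n_0=o(n_0)$, the worst-case error is of order one, as for difference-in-differences.

## 1 Introduction

A basic rule of observational research is to fix the comparison group before looking at the outcomes (Rubin, 2008). The Synthetic Control (SC) method follows this rule, since its weights can be computed before the policy takes effect. This is one of its main attractions (Abadie, 2021). Does the rule have a statistical cost?

The question arises from Moev (2025), who proposes Correlated Synthetic Controls (CSC) for panels with many treated units. He argues that CSC, and much of the SC family, should be preferred to Difference-in-Differences (DiD) under strong selection on unobservables. His bound assumes an exact pre-treatment fit. He also warns that a break in the factors can hurt both methods, and asks whether the weights should remain convex. These are questions about a whole family of estimators, which an upper bound for one member cannot settle.

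We answer them in the minimax sense for the average treatment effect on the treated (ATT). The model has iid standard Gaussian errors and a bounded number of factors. These may be arbitrarily strong, or as weak as a fraction $\rho<1$ of the level at which principal components detect them. Put
$$\omega(\rho)=1-\tfrac4\pi\arctan\sqrt\rho .$$
In the leading case described in the abstract, the best worst-case errors are as follows.

| Estimators | Best worst-case error |
|---|---|
| Convex pre-treatment weights, including DiD and CSC (if $n_1\log n_0=o(n_0)$) | $1$ |
| All pre-treatment weights | $n_1^{-1/2}\min(n_1,\sqrt{n_0})^{\omega(\rho)/2+o(1)}$ |
| All estimators | $n_1^{-1/2}$ |

We make three contributions. Firstly, we prove the lower bound in the middle row. It covers every way of computing weights and intercepts from pre-treatment data, so no new penalty or matching criterion can escape it.

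Secondly, we construct an SC estimator with the same exponent. It combines ridge weights with complex penalties. An estimator that also consults the donors' post-treatment outcomes attains the last row, so the loss comes from choosing the weights in advance.

Thirdly, we show that convexity removes the remaining advantage over DiD. In this model, relaxing the SC constraints is necessary for improving on DiD, but not sufficient for optimality.

Section 2 gives an example, and Section 3 constructs the estimators. Section 4 states the results, which also cover panels whose length is only a power of $n_0$, subject to a cap on the number of treated units. Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Motivating Example

Imagine revisiting the Mariel Boatlift, Moev's application, with a long weekly panel of earnings. Suppose workers differ in their exposure to the credit cycle, and those in Miami are more exposed on average. Suppose also that credit conditions barely move before the Boatlift and tighten sharply afterwards. DiD then attributes part of the credit shock to immigration.

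Let $t$ be the pre-treatment strength of the credit factor, in units of the detection threshold. As we show below, ridge weights with a tuning parameter $\zeta$ remove the share $t/(t-\zeta)$ of the bias of DiD. We would like to set $\zeta=0$, but noise in the donors' outcomes restricts us to $|\zeta|>1$. If we knew $t$, we could rescale the correction. When $t<1$ and the treated group is not too large, however, the pre-treatment data do not reveal $t$. An SC estimator must then work for a whole interval of values at once.

The donors' post-treatment outcomes resolve this. The ratio of two ridge corrections is approximately $(t-\zeta_2)/(t-\zeta_1)$, which determines $t$. For $\rho=1/3$ and $n_1\le\sqrt{n_0}$, the three rows of the table become $1$, $n_1^{-1/3+o(1)}$ and $n_1^{-1/2}$.

## 3 Estimator Construction

### 3.1 Related work

Abadie, Diamond and Hainmueller (2010) bound the bias of SC under exact fit. Ferman and Pinto (2021) and Arkhangelsky and Hirshberg (2023) study particular SC estimators without exact fit. The latter obtain asymptotic normality when the pre-treatment data recover the relevant heterogeneity. Imbens, Kallus and Mao (2021) use post-treatment outcomes for identification in short panels under rank conditions. More recently, Spruk (2026) studies observed shocks that are nearly silent before treatment, and Alexopoulos (2026) builds intervals under an assumed bound on the counterfactual error. We know of no earlier minimax rate for the class of all pre-treatment weighting rules in a factor model.

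Our weak factors are those of Baik, Ben Arous and Péché (2005) and Onatski (2012). Onatski, Moreira and Hallin (2013) prove that they cannot be consistently detected in the spiked covariance model. We need a version of their contiguity result that includes a treated group. Zhu (2019) shows that a single counterfactual entry cannot be consistently estimated at such strengths.

Estimators that are linear in the outcomes are nearly minimax over convex parameter sets (Donoho, 1994). This supports outcome-free weights when confounders are observed (Armstrong and Kolesár, 2021). Linear estimators can fail over non-convex sets (Cai and Low, 2004). Our class is larger than the linear one, because it allows arbitrary dependence on the pre-treatment outcomes.

Several tools are borrowed. Extrapolating a path of noisy estimates to zero noise is the idea of SIMEX (Cook and Stefanski, 1994). Kong and Valiant (2018) estimate functionals of an inverse covariance matrix that cannot itself be estimated. Our use of squared polynomials to locate atoms follows the method of moments for mixtures (Wu and Yang, 2020). Harmonic measure is the classical gauge of analytic continuation (Trefethen, 2020), and related inequalities give statistical lower bounds in Polyanskiy, Suresh and Wu (2017).

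### 3.2 Set-up

We observe $n_0$ donors and $n_1$ treated units for $T_0$ periods before treatment and one period, $T=T_0+1$, after it. The target is
$$\tau=\frac1{n_1}\sum_{i\text{ treated}}\{y_{iT}(1)-y_{iT}(0)\}.$$

**Definition 1 (SC estimator).** An SC estimator has the form
$$\hat\tau=\frac1{n_1}\sum_{i\text{ treated}}y_{iT}-w_0-\sum_{j=1}^{n_0}w_jy_{jT},$$
where $w_0$ and $w=(w_1,\dots,w_{n_0})'$ are measurable functions of all units' pre-treatment outcomes and of independent randomisation. It is *convex* if $w$ lies in the simplex.

Averaging unit-level synthetic controls gives an estimator of this form. Thus DiD, CSC and the penalised SC of Abadie and L'Hour (2021) are convex SC estimators, provided they are tuned on pre-treatment data. With the same proviso, ridge-augmented SC (Ben-Michael, Feller and Rothstein, 2021) is an SC estimator. Synthetic DiD (Arkhangelsky et al., 2021) is not, because its time weights use post-treatment outcomes.

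### 3.3 The ridge path

Put $n=n_0-1$, $p=T_0-1$, $r=\sqrt{p/n}$ and $1/m=1/n_0+1/n_1$. Let $O_0$ and $O_1$ be $n\times n_0$ and $p\times T_0$ matrices whose rows are orthonormal and orthogonal to the vector of ones. Define:

- $Y=O_0Y^{pre}_{n_0}O_1'$, where $Y^{pre}_{n_0}$ holds the donors' pre-treatment outcomes;
- $z=O_0(y_{jT}-\bar y_{j,pre})_{j\le n_0}$, where $\bar y_{j,pre}$ is donor $j$'s pre-treatment mean;
- $d$, the difference between the average pre-treatment paths of treated units and donors, multiplied by $O_1$.

For any real vector $v$ computed from $(Y,d)$, the estimator $\hat\tau^{DiD}-v'z$ is an SC estimator whose weights sum to one.

For complex $\zeta$, define
$$x(\zeta)=(1+r\zeta)(1+r/\zeta),\qquad R_\zeta=\{Y'Y/n-x(\zeta)I\}^{-1},$$
$$\hat A(\zeta)=\frac{z'YR_\zeta d}{n},\qquad \hat B(\zeta)=\Big(1+\frac r\zeta\Big)\Big(d'R_\zeta d-\frac{\operatorname{tr}R_\zeta}{m}\Big).$$
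A prime denotes transposition without conjugation. Here $\hat A(\zeta)$ is the ridge correction to DiD with penalty $-x(\zeta)$, while $\hat B$ uses only pre-treatment data.

Fix a small $\delta>0$ such that $r(1+3\delta)$ stays below a constant less than one. Let
$$\mathcal C_0=\{(1+\delta)e^{i\vartheta}:\delta\le\vartheta\le2\pi-\delta\},\qquad \mathcal C=\mathcal C_0\cup\{\zeta_1,\dots,\zeta_F\}.$$
Here $F$ bounds the number of factors, and the $\zeta_f$ are fixed distinct points with modulus $1+2\delta$ and negative real part.

### 3.4 Two ways to extrapolate

Let $\mathcal F$ be the set of functions $\zeta\mapsto\sum_{f=1}^F\alpha_f/(1-u_f\zeta)$ with $\alpha_f\in\mathbb R$ and $u_f\in[0,1/\rho]$. Let $\tilde A,\tilde B\in\mathcal F$ minimise the uniform distance on $\mathcal C$ to $\hat A$ and $\hat B$, up to $1/n$. The *rational estimator* is
$$\hat\tau^{R}=\hat\tau^{DiD}-\tilde A(0).$$
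It is nonlinear in $z$, so it is not an SC estimator.

For the SC estimator, take tuning values $\chi>1$ and $K\ge1$. On $|\zeta|<\chi$, set
$$\psi(\zeta)=\frac{\chi-\rho}{\chi+\rho}\cdot\frac{\chi+\zeta}{\chi-\zeta},\qquad 
P(\zeta)=\frac{\cosh\{\pi^{-1}\log K\,\arccos\psi(\zeta)\}}{\cosh\{\pi^{-1}\log K\,\arccos\psi(0)\}}.$$
We take $\delta<(\chi-1)/4$. Write $k_\zeta(t)=t/(t-\zeta)$, let $\tilde u_f$ be the nodes of $\tilde B$, and put
$$\Phi_0(t)=1-\frac1{2\pi i}\int_{\mathcal C_0}P(\zeta)k_\zeta(t)\frac{d\zeta}{\zeta},\qquad 
\Phi_1(t)=\prod_{f=1}^F\frac{1-\tilde u_ft}{1-t/\zeta_f}.$$
Partial fractions give a complex measure $\nu$ on $\mathcal C$ with $\Phi_0\Phi_1=1-\int k_\zeta\,d\nu(\zeta)$; see Appendix A.4. The *Extrapolated SC* estimator is
$$\hat\tau^{ESC}=\hat\tau^{DiD}-\operatorname{Re}\int\hat A\,d\nu .$$
It satisfies Definition 1 because $\nu$ does not depend on $z$. Intuitively, $\Phi_1$ removes the imbalance that the pre-treatment data can locate, and $\Phi_0$ shrinks the rest at every admissible strength.

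## 4 Theoretical properties

### 4.1 Data Generating Process

Untreated outcomes follow
$$y_{it}(0)=\eta_i+\theta_t+\lambda_t\mu_i+\epsilon_{it}. \tag{1}$$
Everything on the right except $\epsilon_{it}$ is a fixed parameter, so we need no model of selection. Treatment effects are unrestricted. We normalise $\sum_{t\le T_0}\lambda_t=0$, and we normalise the donors' loadings so that $\sum_j\mu_j=0$ and $\sum_j\mu_j\mu_j'=nI$. Let $\Delta$ be the average treated loading.

**Assumption 1 (DGP restrictions).** For a fixed $F\ge1$, a fixed $\rho\in(0,1)$ and $a,b\in(0,1]$:

1. The errors $\epsilon_{it}$ are iid $N(0,1)$.
2. There are at most $F$ factors.
3. Every eigenvalue of $\sum_{t\le T_0}\lambda_t'\lambda_t$ is at least $\rho r$.
4. $|\Delta|\le a$ and $|\lambda_T|\le b$.

Here $r$ is the detection threshold, $a$ measures selection on unobservables, and $b$ measures the post-treatment movement of the factors.

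**Assumption 2 (Dimensions).** As $n_0\to\infty$, for fixed constants $\underline c,\bar c>0$,
$$n_0^{\underline c}\le T_0\le(1-\underline c)n_0,\qquad n_1\le n_0,\qquad a^2n_1\le\bar c\sqrt{n_0T_0}.$$

The last restriction is automatic when $T_0\asymp n_0$. The bounds $a$ and $b$ may vary with $n_0$. We say that an estimator *attains* a rate $q$ if $\hat\tau-\tau=O_P(q)$ uniformly over the parameters in Assumption 1. Our results involve two quantities:
$$q_*=\frac1{\sqrt{n_1}}+b\min\Big\{a,\frac1{\sqrt{n_1r}}\Big\},\qquad 
K=1+\min(b^2,r)\,\min(a^2n_1,\sqrt{n_0}).$$

Taking averages in (1) gives
$$\hat\tau^{DiD}-\tau=\lambda_T\Delta+O_P(n_1^{-1/2}), \tag{2}$$
so DiD has worst-case error of order $ab+n_1^{-1/2}$. Proposition 2 of Moev (2025) has an additional factor $1/n_0$ in the bias, which this direct calculation does not produce.

### 4.2 The benchmark

Rotate the factors so that $\sum_{t\le T_0}\lambda_t'\lambda_t=r\operatorname{diag}(t_f)$, where $t_f\ge\rho$. Put
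$$A(\zeta)=\sum_f\lambda_{Tf}\Delta_f\,k_\zeta(t_f),\qquad B(\zeta)=\sum_f\Delta_f^2\,k_\zeta(t_f).$$
Both functions belong to $\mathcal F$, and $A(0)$ is the bias of DiD.

**Lemma 1 (Ridge representation).** Suppose that Assumptions 1 and 2 hold. Then, uniformly over the parameters,
$$\sup_{\mathcal C}|\hat A-A|=O_P\Big(\frac{1+b/\sqrt r}{\sqrt{n_1}}\Big),\qquad 
\sup_{\mathcal C}|\hat B-B|=O_P\Big(\frac{\sqrt{n_0}}{n_1}\Big).$$

*Proof.* See Appendix A.2.

Thus we observe $A$ with noise outside the unit disc and want its value at the centre. For rational functions of bounded degree, this continuation is stable.

**Proposition 1 (Benchmark).** Suppose that Assumptions 1 and 2 hold. Then $q_*$ is attained by $\hat\tau^R$ when $a^2n_1r>1$, and by DiD otherwise. Every rate $q$ attained by any estimator satisfies $q\gtrsim q_*$.

*Proof.* See Appendix A.3.

### 4.3 SC Bound

**Theorem 1 (Price of pre-treatment weights).** Suppose that Assumptions 1 and 2 hold, and fix any $\kappa>0$. Then:

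1. An SC estimator attains $q_*K^{\omega(\rho)/2+\kappa}$. One can take $\hat\tau^{ESC}$ with suitable constants $\chi,\delta$ when $a^2n_1r>1$, and DiD otherwise.
2. Every rate $q$ attained by an SC estimator satisfies $q\gtrsim q_*K^{\omega(\rho)/2-\kappa}$.

In particular, some SC estimator attains the minimax rate $q_*$ if and only if $K$ is bounded.

*Proof.* See Appendices A.4–A.6.

For the lower bound, we construct one prior for each factor strength $t\in(\rho,1)$. The pre-treatment data cannot separate these priors, so a single weight vector must balance the loadings under nearly all of them. Each posterior is approximately Gaussian. This makes the share of imbalance removed by the weights a holomorphic function of $t$, however the weights were computed.

That function vanishes at zero and must be close to one on $(\rho,1)$. It must therefore be large somewhere in the unit disc, which forces noisy weights. The exponent $\omega(\rho)$ is the harmonic measure of $[\rho,1)$ in the disc, seen from the centre.

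### 4.4 Convex weights and DiD

**Proposition 2 (Convex weights).** Suppose that Assumptions 1 and 2 hold and $n_1\log n_0=o(n_0)$. Then every rate $q$ attained by a convex SC estimator satisfies $q\gtrsim ab+n_1^{-1/2}$. The same holds for every SC estimator with $\sum_{j\ge1}|w_j|$ bounded by a constant.

*Proof.* See Appendix A.7.

### 4.5 Discussion

When should SC be preferred to DiD? Under the conditions of Proposition 2, strong selection is not a sufficient reason. No convex rule improves the order of DiD's worst-case error, whatever the value of $a$. CSC may still do much better when all factors are strong, but that is an additional assumption.

Signed weights do help. In the leading case they are consistent whenever $n_1\to\infty$. Their loss against the benchmark grows with $n_1$ until $a^2n_1$ reaches $\sqrt{n_0}$. Beyond that point, the treated group's average path begins to reveal the factors on which it is imbalanced. Smaller imbalances stay hidden, so the loss stops growing but remains.

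The loss requires weak factors that move after treatment. If $b\le n_0^{-1/4}$, then $K\le2$ and SC is rate optimal. If all factors are at or above the detection threshold, Theorem 1(1) applies with every $\rho<1$, and the loss is smaller than any power of $K$.

## 5 Conclusion

In a Gaussian factor model that allows factors below the detection threshold, choosing weights in advance has a polynomial cost, and we have found its exponent. The cost can be avoided while remaining blind to the treated group's results, since the correction in $\hat\tau^R$ uses post-treatment outcomes of donors only.

The lower bounds carry over to any larger model, such as one with sub-Gaussian errors or unknown variance. The upper bounds are proved only for iid Gaussian errors with known variance. They use $F$ and $\rho$, and $\hat\tau^{ESC}$ also uses $K$. Their constants may be large, and we make no finite-sample claims. We do not cover fixed $T_0$, a growing number of factors, or $a^2n_1\gg\sqrt{n_0T_0}$.

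## Appendix A: Proofs of main results

Constants $C$ may depend on the fixed quantities, but not on the dimensions, $a$, $b$ or the parameters. All stochastic orders are uniform in the parameters. We write "whp" for "with probability tending to one". Note that $n^{-1/2}=rp^{-1/2}=o(r)$.

### A.1 Preliminaries

We use the following consequence of eigenvalue rigidity (Bloemendal et al., 2014, Theorem 2.10).

**Fact.** Let $E$ be an $n\times p$ standard Gaussian matrix with $\log p\asymp\log n$ and $\limsup p/n<1$. Then whp, for every $j$, the $j$th largest eigenvalue of $E'E/n$ is within $rp^{-1/2}$ of the $(1-j/p)$-quantile of the Marchenko–Pastur law with ratio $r^2=p/n$.

The support of this law is $[(1-r)^2,(1+r)^2]$.

**Lemma 2 (Resolvent).** Let $E$ be an $n\times(p-k)$ standard Gaussian matrix with $0\le k\le F$. Let $\zeta$ range over a fixed compact subset of $\{|\zeta|>1\}$ on which $|1+r\zeta|$ is bounded away from zero. Put $x=x(\zeta)$, $G=(EE'/n-xI)^{-1}$ and $g=-1/(1+r\zeta)$. Then whp, for all such $\zeta$,
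$$\|G\|\le C/r,\qquad \|G\|_F^2\le Cn,$$
$$\frac1n\operatorname{tr}(xI-E'E/n)^{-1}=\frac r{\zeta+r}+O(n^{-1/2}),\qquad \frac1n\operatorname{tr}G=g+O(n^{-1/2}).$$

*Proof.* Since $x=1+r^2+r(\zeta+1/\zeta)$, its distance from the support is of order $r$. Also $|x|\asymp1$. By the Fact and interlacing, $G$ has $p-k$ eigenvalues of order $1/r$, and the others equal $-1/x$. This gives the norm bounds.

The Marchenko–Pastur integral of $(x-\lambda)^{-1}$ is $1/\{r(\zeta+r)\}$. Replacing the eigenvalues by quantiles changes the normalised trace by at most $C(p/n)\,rp^{-1/2}/r^2=Cn^{-1/2}$. Passing to the integral, and deleting $k$ columns, each cost $O(1/(nr))=O(n^{-1/2})$. The last claim follows from $-r/(\zeta+r)-(1-r^2)/x=g$. ∎

**Lemma 3 (Rational stability).** If $f_1,f_2\in\mathcal F$, the Taylor coefficients of $f_1-f_2$ at zero of orders $0,\dots,2F$ are at most $C\sup_{\mathcal C_0}|f_1-f_2|$ in modulus.

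*Proof.* Write $f_1-f_2=N/Q$, where $Q=\prod_{j\le2F}(1-u_j\zeta)$ and $\deg N<2F$. On $\mathcal C_0$ we have $|Q|\le C$. The supremum over $\mathcal C_0$ is a norm on polynomials of degree less than $2F$, so the coefficients of $N$ obey the stated bound. The first $2F+1$ Taylor coefficients of $1/Q$ are bounded because $0\le u_j\le1/\rho$. ∎

### A.2 Proof of Lemma 1

Let $\Lambda$ be the matrix of pre-treatment factors multiplied by $O_1$, and let $M$ be the matrix of donor loadings multiplied by $O_0$. Then $M'M=nI$ and
$$Y=M\Lambda'+E_0,\qquad z=M\lambda_T'+e,\qquad d=\Lambda\Delta+\xi.$$
Here $E_0$ is standard Gaussian, $e\sim N(0,(1+1/T_0)I)$, $\xi\sim N(0,I/m)$, and the three are independent.

By a rotation of $\mathbb R^p$, assume $\Lambda=(S^{1/2},0)'$ with $S=r\operatorname{diag}(t_f)$. Split $Y=(Y_1,E)$ accordingly, so that $E$ is pure noise. Put
$$Z=Y_1(I+S)^{-1/2},\qquad D=S^{1/2}(I+S)^{-1/2}.$$
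Then $Z'Z/n=I+O_P(n^{-1/2})$, $M'Z/n=D+O_P(n^{-1/2})$ and $\|D^{-1}\|\le Cr^{-1/2}$.

All errors below are holomorphic on a fixed neighbourhood of $\mathcal C$, whp. By the mean value property, conditional mean-square bounds at each point give supremum bounds of the same order on a smaller neighbourhood. All estimates are therefore uniform in $\zeta$.

**Step 1: quadratic forms.** Take $G$ and $g$ from Lemma 2. Given its eigenvalues, $G$ has Haar eigenvectors, independent of $(M,Z)$. So for unit vectors $v_1,v_2$, the form $v_1'Gv_2$ has mean $v_1'v_2\operatorname{tr}G/n$ and variance at most $C\|G\|_F^2/n^2$. Also $\mathbb E|Gv_1|^2=\|G\|_F^2/n$. Hence
$$Z'GZ/n=gI+O_P(n^{-1/2}),\qquad M'GZ/n=gD+O_P(n^{-1/2}),$$
and $\|GZ\|+\|GM\|=O_P(\sqrt n)$.

Let $J=(I+S)^{-1}+Z'GZ/n$. Then
$$D^{-1}JD^{-1}=g\operatorname{diag}(1-\zeta/t_f)+O_P(p^{-1/2}). \tag{3}$$
The leading diagonal entries are bounded away from zero, uniformly in $t_f\ge\rho$. Thus $\|J^{-1}\|=O_P(1/r)$, while $\|J^{-1}D\|$ and $\|J^{-1}Z'GM/n\|$ are $O_P(r^{-1/2})$.

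**Step 2: the full resolvent.** Write $R=R_\zeta$. The Woodbury identity gives
$$\tilde G:=(YY'/n-xI)^{-1}=G-GZJ^{-1}Z'G/n,\qquad \tilde GY_1=GZJ^{-1}(I+S)^{-1/2}.$$
So $\|R\|\le\|\tilde G\|=O_P(1/r)$ and $\|\tilde GM\|=O_P(\sqrt{n/r})$. Also
$$\|YR\|^2/n\le\|R\|+|x|\|R\|^2=O_P(r^{-2}).$$
Using $YR=\tilde GY$ and $xR=Y'\tilde GY/n-I$, we find
$$YR\Lambda=GZJ^{-1}D,\qquad 
xR\Lambda=\begin{pmatrix}-(I+S)^{-1/2}J^{-1}D\\ E'GZJ^{-1}D/n\end{pmatrix},\qquad 
RY'M=\begin{pmatrix}(I+S)^{-1/2}J^{-1}Z'GM\\ E'\tilde GM\end{pmatrix}.$$
Since $\|E\|=O_P(\sqrt n)$, it follows that
$$\|YR\Lambda\|/\sqrt n+\|R\Lambda\|+\|RY'M\|/n=O_P(r^{-1/2}). \tag{4}$$
The same identities give $M'YR\Lambda/n=(M'GZ/n)J^{-1}D$ and $(1+r/\zeta)\Lambda'R\Lambda=gDJ^{-1}D$. By (3), both equal
$$\operatorname{diag}\{k_\zeta(t_f)\}+O_P(p^{-1/2}). \tag{5}$$

**Step 3: the errors.** We have
$$\hat A=\lambda_T(M'YR\Lambda/n)\Delta+\lambda_TM'YR\xi/n+e'YRd/n.$$
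By (4), (5) and independence,
$$\hat A-A=O_P\Big(\frac{ab}{\sqrt p}+\frac b{\sqrt{mr}}+\frac a{\sqrt{nr}}+\frac1{\sqrt m}\Big).$$
Expanding $d'Rd$ and using $\|R\|_F=O_P(\sqrt p/r)=O_P(\sqrt n)$ gives
$$\hat B-B=O_P\Big(\frac{a^2}{\sqrt p}+\frac a{\sqrt{mr}}+\frac{\sqrt n}m\Big).$$
Assumption 2 gives $a^2\le Cnr/m$ and $m\asymp n_1$. Substituting proves both claims. ∎

### A.3 Proof of Proposition 1

If $a^2n_1r\le1$, then $q_*=ab+n_1^{-1/2}$ and (2) applies. Otherwise, Lemma 1 and $A\in\mathcal F$ give $\sup_{\mathcal C}|\tilde A-A|=O_P(q_*)$. By Lemma 3, $\tilde A(0)-A(0)=O_P(q_*)$. Now use (2).

For the lower bound, take one factor with $|\Lambda|^2=r$ and $\lambda_T=b$. In the baseline, the treated loadings and treatment effects are zero. Consider two alternatives:

- The treatment effect is constant and equal to $n_1^{-1/2}$.
- Every treated loading is $\Delta=\min\{a,(n_1r)^{-1/2}\}$, and the effect is $-b\Delta$.

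Each shifts the mean of the Gaussian data by a vector of length at most one. Neither can therefore be distinguished from the baseline with vanishing error probabilities. One of them changes $\tau$ by at least $q_*/2$. ∎

### A.4 Proof of Theorem 1(1)

By Proposition 1, we may assume $a^2n_1r>1$. Choose $\chi>1$ such that $\omega':=\omega(\rho/\chi)\le\omega(\rho)+\kappa$.

**Step 1: bounds on $P$.** The map $\psi$ sends $|\zeta|<\chi$ onto the right half-plane and $[\rho,\chi)$ onto $[1,\infty)$. Across $[1,\infty)$, the two boundary values of $\arccos$ are purely imaginary and differ in sign. Since $\cosh$ is even, $P$ is holomorphic on the whole disc.

On the right half-plane, $0\le\operatorname{Re}\arccos\le\pi/2$. Moreover,
$$\arccos\psi(0)=2\arctan\sqrt{\rho/\chi}=\tfrac\pi2(1-\omega').$$
By continuity, we can choose $\delta$ such that $\operatorname{Re}\arccos\psi\le\pi\kappa/2$ on $U=\{|\zeta-1|\le4\delta\}$. Then
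$$|P|\le2K^{\omega'/2}\ \text{ on the disc},\qquad |P|\le2K^{-(1-\omega'-\kappa)/2}\ \text{ on }U\cup[\rho,\chi). \tag{6}$$

**Step 2: a bound on $\Phi_0$.** Close $\mathcal C_0$ by two segments in $U$ that meet either at $1$ or at $1+2\delta$. For each real $t\ge\rho$, one of these choices keeps the segments at distance at least $1/C$ from $t$. By the residue theorem,
$$\frac1{2\pi i}\oint P(\zeta)k_\zeta(t)\frac{d\zeta}\zeta=1-P(t)\,\mathbf 1\{t\text{ is enclosed}\}.$$
Bounding $P(t)$ and the integral over the segments by (6) gives
$$\sup_{t\ge\rho}|\Phi_0(t)|\le CK^{-(1-\omega'-\kappa)/2}. \tag{7}$$

**Step 3: a bound on $\Phi_1$.** The Taylor coefficients of $B$ are the moments of the measure with mass $\Delta_f^2$ at $1/t_f$. Those of $\tilde B$ are the moments of a signed measure on the nodes $\tilde u_j$. By Lemmas 1 and 3, their moments up to order $2F$ differ by $O_P(\sqrt{n_0}/n_1)$.

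Integrate $\prod_j(u-\tilde u_j)^2$ against both measures. The second integral is zero, so the first is $O_P(\sqrt{n_0}/n_1)$. It is also at most $Ca^2$. Since $|\Phi_1(t)|\le C\prod_j|1/t-\tilde u_j|$,
$$\sum_f\Delta_f^2|\Phi_1(t_f)|^2=O_P\big(\min(a^2,\sqrt{n_0}/n_1)\big)=O_P(q_*^2K/b^2). \tag{8}$$

**Step 4: the measure $\nu$.** The function $\Phi_1$ has simple poles at most at the $\zeta_f$, is bounded at infinity, and equals one at zero. So $\Phi_1=1-\sum_f\alpha_fk_{\zeta_f}$ with $|\alpha_f|\le C$. Multiply this by $\Phi_0$ and use
$$k_\zeta k_{\zeta_f}=\frac{\zeta k_\zeta-\zeta_fk_{\zeta_f}}{\zeta-\zeta_f}.$$
This defines $\nu$. Since $|\zeta-\zeta_f|\ge\delta$ on $\mathcal C_0$, (6) bounds its total variation by $CK^{\omega'/2}$.

Finally, (2) and Lemma 1 give
$$\hat\tau^{ESC}-\tau=\operatorname{Re}\sum_f\lambda_{Tf}\Delta_f\Phi_0(t_f)\Phi_1(t_f)+O_P(q_*K^{\omega'/2}).$$
By Cauchy–Schwarz, (7) and (8), the sum is $O_P(q_*K^{(\omega'+\kappa)/2})$. This proves the claim. ∎

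### A.5 A family of priors

From now on, write $n=n_0$, $m=n_1$, $r=\sqrt{p/n}$ and $Y=Y^{pre}_{n_0}O_1'$. This changes $r$ by a factor $1+o(1)$. Assume $a\sqrt m\to\infty$. Fix $\rho<\rho_1<\rho_2<\rho_3<1$, and let $0<c\le a/2$ be a sequence to be chosen.

For $h\in\mathbb R^p$ with $|h|<1$, consider one factor, with no additive effects and no treatment effect. Set
$$\Lambda=\frac h{\sqrt{1-|h|^2}},\qquad \lambda_T\in\{0,b/2\}.$$
Draw the donor loadings iid $N(0,1)$, and give every treated unit the loading $c\sqrt{1-|h|^2}$. Let $\mathcal H=\{h:\rho_1r\le|\Lambda|^2\le r\}$. After normalising the donor loadings, Assumption 1 holds whp, uniformly in $h\in\mathcal H$.

Let $s$ be the sum of the treated pre-treatment paths, multiplied by $O_1$. Under the resulting law $\mathbb P_h$, the rows of $Y$ are iid $N(0,(I-hh')^{-1})$, and independently $s\sim N(mch,mI)$. The remaining pre-treatment data are independent noise, which we treat as randomisation. The likelihood ratio is
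$$\frac{d\mathbb P_h}{d\mathbb P_0}=(1-|h|^2)^{n/2}\exp\big\{\tfrac12h'Y'Yh+cs'h-\tfrac12mc^2|h|^2\big\}.$$

For $t\in[\rho_2,\rho_3]$, put on $\mathcal H$ the prior with density proportional to
$$\pi_t(h)=(1-|h|^2)^{-n/2}\exp\big\{-\tfrac12(nx(t)-mc^2)|h|^2\big\}.$$
Let $\mathbb M_t$ be the joint law of $h$ and the data. With $V_\zeta=\{x(\zeta)I-Y'Y/n\}^{-1}$, we have
$$\pi_t(h)\frac{d\mathbb P_h}{d\mathbb P_0}=\exp\big\{-\tfrac n2h'V_t^{-1}h+cs'h\big\}. \tag{9}$$

**Lemma 4 (Gaussian posteriors).** There is a constant $c_0>0$ such that, if $c^2m\le c_0nr$, the following hold uniformly in $t\in[\rho_2,\rho_3]$.

1. Under $\mathbb P_0$ and $\mathbb M_t$, the spectrum of $Y'Y/n$ lies within $o_P(r)$ of $[(1-r)^2,(1+r)^2]$, and $|s|\le3\sqrt{mp}$ whp.
2. Under both laws, the posterior of $h$ is within $o_P(1)$ of $N(cV_ts/n,\,V_t/n)$ in total variation.
3. If also $c^2m\le\sqrt n$, any pre-treatment event that holds whp under $\mathbb M_t$ holds whp under $\mathbb P_0$.

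*Proof.* We first work under $\mathbb P_h$, uniformly in $h\in\mathcal H\cup\{0\}$.

(1) Rotate so that $Y=(y,E)$, where $y\sim N(0,(1+|\Lambda|^2)I)$ and $E$ is an independent $n\times(p-1)$ standard Gaussian matrix. Fix a real $\zeta>1$. By Lemma 2, the Schur complement of $xI-E'E/n$ in $xI-Y'Y/n$ is
$$x\,(1+y'Gy/n)=x\Big\{\frac{r\zeta-|\Lambda|^2}{1+r\zeta}+O_P(n^{-1/2})\Big\}. \tag{10}$$
It is positive and of order $r$ whp. So $Y'Y/n\prec x(\zeta)I$ whp for every fixed $\zeta>1$, which gives the upper edge. The lower edge follows from the Fact, because the rows of $Y$ have covariance at least $I$. The mean of $s$ has squared length at most $m^2c^2r\le c_0mp$, which gives the bound on $s$ if $c_0\le1$.

(2) By part (1), all eigenvalues of $V_t$ are positive and of order $1/r$ whp. By (9), the posterior is then the stated Gaussian law conditioned on $\mathcal H$. Since $x(t)=x(1/t)$, Lemma 2 and interlacing give
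$$\operatorname{tr}V_t=n\frac{rt}{1+rt}+O_P(\sqrt n). \tag{11}$$
The centred Gaussian vector therefore has squared length $rt/(1+rt)+o_P(r)$. Its mean has squared length at most
$$Cc^2mp/(nr)^2=Cc^2m/n\le Cc_0r.$$
The value $|h|^2=rt/(1+rt)$ corresponds to $|\Lambda|^2=rt$, which is inside the range defining $\mathcal H$ by a fixed multiple of $r$. For small $c_0$, the Gaussian law thus gives $\mathcal H$ mass $1-o_P(1)$.

(3) Let $W_t$ be the integral of (9) over $\mathcal H$. By the preceding paragraph,
$$\log W_t=\tfrac p2\log(2\pi/n)+\tfrac12\log\det V_t+\frac{c^2}{2n}s'V_ts+o_P(1).$$
We show that this equals $\ell_t+O_P(1)$ for a deterministic $\ell_t$ that does not depend on $h$.

By (10) at $\zeta=1/t$,
$$-\log\det V_t=\log\det\{x(t)I-E'E/n\}+\log r+O_P(1).$$
Let $x_1$ be midway between $(1+r)^2$ and $x(t)$. Whp, the first term on the right equals $\sum_j\log\{x(t)-\min(\sigma_j^2,x_1)\}$, where $\sigma_j$ are the singular values of $E/\sqrt n$. This sum is a Lipschitz function of $E$ in Frobenius norm, with constant $C\sqrt p/(r\sqrt n)=C$. By Gaussian concentration, it is within $O_P(1)$ of its mean, which does not depend on $h$.

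Next, write $s=\sqrt m(\xi_0+\sqrt m\,ch)$, where $\xi_0$ is standard Gaussian and independent of $Y$. Since $mc^2|h|^2\le\sqrt n\,r=\sqrt p$,
$$s'V_ts/m=\operatorname{tr}V_t+O_P(\sqrt p/r)=\operatorname{tr}V_t+O_P(\sqrt n).$$
By (11) and $c^2m\le\sqrt n$, the term $c^2s'V_ts/(2n)$ is also deterministic up to $O_P(1)$. Hence $\log W_t=\ell_t+O_P(1)$ under both $\mathbb P_0$ and $\mathbb M_t$.

The likelihood ratio of the data under $\mathbb M_t$ to $\mathbb P_0$ is $W_t/\int_{\mathcal H}\pi_t$. Like any likelihood ratio, it is at least $1/4$ with $\mathbb M_t$-probability at least $3/4$. Therefore $\int_{\mathcal H}\pi_t\le C\exp(\ell_t)$. The likelihood ratio is then bounded away from zero in $\mathbb P_0$-probability, which proves the claim. ∎

For an SC estimator with weights $w$, define
$$\beta=Y'w,\qquad f(\zeta)=\beta'V_\zeta s/n .$$
Neither depends on the choice of prior.

**Lemma 5 (What accuracy requires).** Suppose that $c^2m\le c_0nr$, and that an SC estimator has error at most $q$ whp, uniformly under Assumption 1. Then, uniformly in $t\in[\rho_2,\rho_3]$, whp under $\mathbb M_t$,
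$$|1-f(t)|\le\frac{6q}{bc},\qquad |\beta|\le Cq\sqrt n\,\min(1,\sqrt r/b). \tag{12}$$

*Proof.* Take $\lambda_T=0$. Given the pre-treatment data, the error is Gaussian with variance at least $|w|^2$. If $|w|>q$, it exceeds $q$ in modulus with probability above $0.3$. So $|w|\le q$ whp, and Lemma 4(1) gives $|\beta|\le Cq\sqrt n$.

Changing $\lambda_T$ to $b/2$ leaves the weights and intercept unchanged. It adds
$$\frac b2\Big(c\sqrt{1-|h|^2}-\sum_jw_j\mu_j\Big)$$
to the error, so this quantity is at most $2q$ in modulus whp. Given $h$ and the pre-treatment data, it is Gaussian with mean $\frac b2\sqrt{1-|h|^2}\,(c-h'\beta)$. By symmetry, this mean is also at most $2q$ in modulus whp. As $1-|h|^2\ge1/2$ on $\mathcal H$, we get $|c-h'\beta|\le6q/b$ whp.

The posterior probability of this event is therefore $1-o_P(1)$. By Lemma 4(2), a Gaussian variable with mean $c\{1-f(t)\}$ and variance $\beta'V_t\beta/n$ lies in $[-6q/b,6q/b]$ with probability above $0.9$, whp. Its absolute mean and standard deviation are then at most $6q/b$. Since $V_t\succeq I/(Cr)$, (12) follows. ∎

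### A.6 Proof of Theorem 1(2)

We may assume $\kappa<\omega(\rho)/2$. Put $q=q_*K^{\omega(\rho)/2-\kappa}$, so that $q\ge q_*$. If the claim fails, then along a subsequence some SC estimator has error $o_P(q)$ uniformly. By Proposition 1, $K\to\infty$ along this subsequence, and hence $a\sqrt m\to\infty$.

Choose $\rho_1,\rho_2,\rho_3$ so that $\omega_1:=\omega(\rho_2/\rho_3)\ge\omega(\rho)-\kappa$. Set
$$c=\tfrac12\min(a,n^{1/4}m^{-1/2}).$$
Then $c^2m\le\sqrt n=o(nr)$ and $bc\ge q_*\sqrt K/C$. By Lemmas 4(3) and 5, the bounds (12) hold whp under the single law $\mathbb P_0$, uniformly in $t$. We work under $\mathbb P_0$ from here on.

By Lemma 4(1), whp $f$ is holomorphic near the disc $|\zeta|\le\rho_3$, and $\|V_\zeta\|\le C/r$ there. Also $f(0)=0$, because $x(\zeta)\to\infty$ as $\zeta\to0$. The second bound in (12) gives, on this disc,
$$|1-f(\zeta)|\le1+\frac{C|\beta|\sqrt{mp}}{nr}\le1+Cq\sqrt m\min(1,\sqrt r/b)\le\frac{Cq}{q_*}. \tag{13}$$
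The first bound in (12) gives, for each $t\in[\rho_2,\rho_3]$, whp,
$$|1-f(t)|\le\frac{Cq}{q_*\sqrt K}. \tag{14}$$

Let $\varsigma$ be the harmonic measure at zero of the domain $\{|\zeta|<\rho_3\}\setminus[\rho_2,\rho_3)$. The function
$$\frac2\pi\operatorname{Re}\arccos\Big(\frac{\rho_3-\rho_2}{\rho_3+\rho_2}\cdot\frac{\rho_3+\zeta}{\rho_3-\zeta}\Big)$$
is bounded and harmonic there. It equals one on the circle, zero on the slit, and $1-\omega_1$ at the origin. So $\varsigma$ gives the slit mass $\omega_1$.

The failure probability in (14) tends to zero uniformly in $t$. By Fubini's theorem, the part of the slit on which (14) fails has $\varsigma$-measure $o_P(1)$. Since $\log|1-f|$ is subharmonic, (13) and (14) imply
$$\begin{aligned}
0=\log|1-f(0)|&\le\int\log|1-f|\,d\varsigma\\
&\le\log\frac{Cq}{q_*}-\frac{\omega_1-o_P(1)}2\log K\\
&\le\log C-\Big\{\frac\kappa2-o_P(1)\Big\}\log K .
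\end{aligned}$$
The right side tends to $-\infty$ in probability, a contradiction. The last sentence of the theorem follows from its two parts, because $\omega(\rho)>0$. ∎

### A.7 Proof of Proposition 2

Suppose the claim fails. By Proposition 1, there is then a subsequence along which $ab\sqrt m\to\infty$ and the error is at most some $q=o(ab)$ whp, uniformly. By Assumption 2, we can take $c=c_1a$ for a constant $c_1\in(0,1/2]$ such that $c^2m\le c_0nr$. Fix $t\in[\rho_2,\rho_3]$. Lemma 5 gives $f(t)\to1$ in probability under $\mathbb M_t$.

Write $f(t)=w'v$ with $v=YV_ts/n$. By Lemma 4(1), $|v|\le C\sqrt m$ whp. Multiplying $Y$ on the left by an orthogonal matrix preserves its law and leaves $V_t$ and $s$ unchanged. So $v$ is spherically symmetric in $\mathbb R^n$, and
$$|f(t)|\le\sum_j|w_j|\cdot\max_j|v_j|=O_P\Big(\sqrt{\frac{m\log n}n}\Big)=o_P(1).$$
This is a contradiction. ∎
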